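# Lead time and minimal funnel widening for maneuvering reentry vehicles with input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widening a performance funnel ahead of a maneuver avoids input peaks, but the maneuver must be known in advance. This paper determines how early. We consider all missions that a vehicle with full foreknowledge can fly inside a funnel of radius at most $\bar\rho$. A controller sees the mission only a time $T$ ahead and may use a fraction $\delta$ more input. For a known model whose airframe has no poles on the imaginary axis, we determine, up to constant factors, the least funnel widening that any such controller can guarantee. The result covers the nonlinear yaw channel with bounded wind, for high speeds, headings bounded away from $\pm90^\circ$ and lead times up to the turning time. It also covers linear plants with $k\ge2$ integrators. Unstable airframes require $T$ to exceed a logarithmic threshold, and for a statically unstable airframe much shorter lead times are useless. For the small-angle model in still air, when $T$ and the widening are both large, the widening is asymptotically $\bar\rho^2/(4a\delta T^2)$, where $a$ is the available lateral acceleration. This constant does not depend on the airframe.

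## I. INTRODUCTION

A reentry vehicle (RV) must follow its reference accurately with little lateral acceleration to spare. Funnel control [2], [4] and prescribed performance control [3] confine the tracking error to a prescribed time-varying set, but may demand large inputs. Guo et al. [1] proposed to widen the funnel at trigger times taken from the planned trajectory. They also observed that the reference and the funnel are subject to a trade-off, and they left guarantees under input constraints open.

Two approaches to input constraints are established. One keeps the funnel and derives sufficient saturation levels [5], [6]. The other enlarges the funnel in reaction to saturation [7], [8]. Neither tells us how much widening is unavoidable, or how much can be saved by triggering early.

The value of advance information has been studied in preview control, for $H_\infty$ tracking [9] and for invariant sets under previewed disturbances [10]. In [10] the loss caused by a finite preview decays exponentially with its length. We show that a vehicle flying close to saturation obeys a power law instead. To our knowledge, no matching upper and lower bounds on the widening as a function of lead time were known.

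The main contributions are as follows.

- For the plants in Assumptions 1 and 2, we bound the widening from below for every deterministic controller, including those that know the model.
- We construct a model-based controller that attains this bound up to a constant, if the airframe is stable or the lead time exceeds a logarithmic threshold. For linear plants with $k\ge2$ integrators in still air, a fixed small widening requires a lead time of exact order $\delta^{-1/k}$.
- For the small-angle RV in still air we find the exact asymptotic constant.

The design borrows four known devices: averaging of overlapping plans [11], complementary filtering [12], input shaping [13] and low-gain feedback [14].

Section II formulates the problem. Section III presents the controller and the two theorems. Section IV gives an example and Section V concludes.

## II. PROBLEM FORMULATION

### A. RV Dynamics

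The yaw-channel model of [1], with sideslip $\beta$ and rudder angle measured from trim, is
$$\dot z_h=-V\sin\psi_V+\Delta,\qquad \dot\psi_V=-c_2\beta,\qquad \ddot\beta=c_2\dot\beta+c_4\beta+c_5\delta_y .$$
We retain only the disturbance $\Delta$ in the first equation, which we call wind. We assume symmetric rudder limits and $c_2c_4c_5\neq0$.

Put $y=z_h$ and $\nu=-V\psi_V$. Let $u$ be the steady lateral acceleration commanded by the rudder, with nominal limit $a$. Choose units in which $a$ and the largest funnel radius $\bar\rho$ equal one. Then the model is the case $k=2$, $\Gamma(s)=-c_4/(s^2-c_2s-c_4)$, of
$$y^{(k-1)}=\sigma(\nu)+\Delta,\qquad \dot\nu=\Gamma(D)u,\qquad \sigma(\nu)=V\sin(\nu/V),\tag{1}$$
where $D=d/dt$. We write $V=\infty$ for the linear plant with $\sigma(\nu)=\nu$, and $n=k-1$.

**Assumption 1.** The airframe transfer function $\Gamma$ is real, rational and proper, has no poles on the imaginary axis, and satisfies $\Gamma(0)=1$.

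**Assumption 2.** Either $k=2$ and $V\le\infty$, or $k\geq3$ and $V=\infty$.

The airframe may be unstable or non-minimum phase. If $c_4>0$, as in the data of [1], it has a positive real pole.

Time runs over $\mathbb R$, the plant starts at rest, and $I$ denotes integration from $-\infty$. An input is *admissible* if it is bounded, vanishes for all sufficiently negative times, and keeps the state of a minimal realization of $\Gamma$ bounded. We write $w=Iu$, and likewise $w^*=Iu^*$ and so on.

Let $\iota$ be the Dirac measure at zero and $\gamma$ the inverse Fourier transform of $\Gamma(i\omega)$. Thus $\gamma$ is a multiple of $\iota$ plus a function that decays exponentially in both directions. For admissible $u$ we have $\nu=\gamma*w$, because a linear system without imaginary eigenvalues has only one solution bounded on $\mathbb R$. Taylor expansion of $\Gamma$ and $1/\Gamma$ at zero gives, for every $j\ge1$,
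$$\gamma=P_j(D)\iota+D^j\gamma_j,\qquad \iota=Q_j(D)\gamma+D^j\gamma_j'.\tag{2}$$
Here $P_j,Q_j$ are polynomials of degree less than $j$ with constant term one, and $\gamma_j,\gamma_j'$ are exponentially decaying functions.

### B. Funnel Boundary

A *mission* is a pair of continuous functions $(y_{\rm ref},\rho)$ with $0<\rho\le1$, equal to $(0,1)$ for $t\le0$. The funnel boundary $\rho$ need not be monotonic.

Fix $\vartheta\in(0,\pi/2)$. A mission is *flyable* if some admissible input $u^*$, vanishing for $t\le0$, gives with $\Delta=0$
$$|u^*|\le1,\qquad |\nu^*|\le\vartheta V,\qquad |y^*-y_{\rm ref}|\le\rho .\tag{3}$$
This input may depend on the entire mission. For $V=\infty$ all conditions on the heading are void.

### C. Control Objective

The wind is measurable, vanishes for $t\le0$, and satisfies $|\Delta|\le\bar\Delta$. A *controller with lead time $T$ and reserve $\delta$* assigns to each flyable mission and each wind an admissible input such that:

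- $|u|\le1+\delta$ and $|\nu|\le\pi V/2$;
- the input up to time $t$ depends only on the mission up to $t+T$ and the wind up to $t$.

This includes every deterministic feedback that respects these limits. Reactive schemes have $T=0$, and the time-triggered design of [1] corresponds to $T=\infty$.

The *minimal widening* $W$ is the infimum of all $W'\ge0$ for which some controller guarantees
$$|y(t)-y_{\rm ref}(t)|\le\rho(t)+W'$$
for all times, flyable missions and winds. The objective is to determine $W$.

Constants $c,C,V_0>0$ depend only on $\Gamma,k,\vartheta$, and $C_\eta$ may also depend on $\eta$. Their values may change from line to line. We write $O(x)$ for a function bounded by $Cx$, and $D^iO(x)$ for the $i$th derivative of such a function.

We use the Landau–Kolmogorov inequalities. On intervals of length at least one, $\|h^{(i)}\|_\infty\le C(\|h\|_\infty+\|h^{(k)}\|_\infty)$ for $i\le k$. On $\mathbb R$, $\|\dot h\|_\infty^2\le2\|h\|_\infty\|\ddot h\|_\infty$.

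## III. FUNNEL CONTROLLER DESIGN

### A. Control law design

Fix $\eta\in(0,1]$ and put $S=\max\{1,T/4\}$. The controller has four parts.

*1) Plans.* For each integer $j$, use the mission up to time $(j+1)S$ to select an admissible input $u_j$. It must vanish for $t\le0$, satisfy the first two conditions of (3) at all times, and satisfy the third up to time $(j+1)S$. Such an input exists, since $u^*$ is one.

Let $\lambda_j=\lambda(\cdot/S-j)$ be a smooth partition of unity with $\lambda\ge0$ supported in $[-1,1]$. Put
$$U=\sum\lambda_ju_j,\qquad Y=\sum\lambda_jy_j .$$
Then $|U|\le1$ and $|Y-y_{\rm ref}|\le\rho$.

*2) Blending and rate limiting.* Let $\kappa$ be smooth and supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,k-1$. Write $\kappa_s=\kappa(\cdot/s)/s$. Take $(r,\ell_0)=(1,S)$ if $k=2$, and $(r,\ell_0)=(k,\max\{1,\eta S\})$ otherwise. Define
$$X=\sum\lambda_jI^ru_j,\qquad R=D^rX-U,\qquad \hat u=U+\kappa_{\ell_0}*R,\tag{4}$$
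$$\tilde u=\dot{\tilde w}=\operatorname{sat}\big(S^n(\hat w-\tilde w)\big),\tag{5}$$
where $\operatorname{sat}$ saturates at $\pm1$. All these signals vanish for $t\le0$ and can be computed with lead time $2S$.

*3) Unstable modes.* For every $\epsilon_F\in(0,1]$ there is a filter $F=\iota-\ddot\phi$, with $\phi$ smooth and supported in $[-\tau,1-\tau]$, such that
$$\|\phi\|_1,\ \|\dot\phi\|_1,\ \|\ddot\phi\|_1\le\epsilon_F,\qquad \tau\le C\ln(2+1/\epsilon_F),\tag{6}$$
and the Laplace transform of $F$ vanishes at the unstable poles, with multiplicity.

Indeed, the transform of $\phi(\cdot-\tau)$ must interpolate $s^{-2}e^{-s\tau}$ at these poles. The data are $O(e^{-c\tau})$. The functions $t^ie^{-pt}$ are linearly independent on $(0,1)$, so the problem can be solved in a fixed finite-dimensional space of real test functions.

The filter turns bounded inputs that vanish near $-\infty$ into admissible ones, and $\gamma*F$ is supported in $[-\tau,\infty)$. For stable $\Gamma$ take $F=\iota$ and $\tau=0$.

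*4) Feedback.* With parameters $\alpha,\Theta,\beta_0,K_i$ chosen below and $L=\max\{0,2S+\tau-T\}$, the control law is
$$u=F*\big((1-\alpha)\tilde u(\cdot-L)+\dot v\big),\tag{7}$$
$$v(t)=-\Theta^{-n}\sum_{i=0}^{n-1}K_i\Theta^i\big(D^i\kappa_{\beta_0\Theta}*(y-Y)\big)(t-\tau-2).\tag{8}$$
It has lead time $T$. It uses $y$ only up to time $t-2$, so the closed loop has a unique global solution by the method of steps.

### B. Performance Analysis

Define
$$m=\bar\Delta+\frac1{(1+T)^{k-1}},\qquad \Phi(\mu)=\frac{\mu^k}{(\delta+\mu/V)^{k-1}},\qquad \Lambda=\ln\Big(3+\frac1{\delta+1/V}\Big).$$
For the RV, $m$ is the uncertainty in lateral velocity that remains at lead time $T$. The quantity $\Phi(m)$ is the distance lost while this velocity error is removed.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $V\ge V_0$, $\delta,\bar\Delta\in[0,1]$, $\delta+1/V>0$, and let $T\in[0,V]$ be finite.*

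1. *We always have $1+W\ge c\,\Phi(m)$.*
2. *If $\Gamma$ is stable or $T\ge C\Lambda$, then $W\le\eta+C_\eta\Phi(m)$ for every $\eta\in(0,1]$.*
3. *We always have $1+W\le C\,\Phi(\Lambda)$. If $\Gamma$ has a real pole $p>0$ and $T\le\Lambda/(4p)$, then also $1+W\ge c\,\Phi(\Lambda)$.*

*Proof.*

**Step 1:** We compare two responses. Let $u,u^*$ be admissible and bounded by 2, where $u$ acts with wind $\Delta$ and $u^*$ without wind. Suppose $|\nu|\le\pi V/2$ and $|\nu^*|\le\vartheta V$. Let $J$ be an interval of length at least one on which $\Delta$ is constant and $e=y-y^*$ is bounded by $M\ge1$. We claim that $z=w-w^*$ satisfies, on $J$,
$$|z|\le CM,\qquad z=D^nO(M)+O(M/V)-\Delta/g,\qquad c\le g\le1 .\tag{9}$$

Put $f=\nu-\nu^*$ and $g=\int_0^1\sigma'(\nu^*+sf)\,ds$. Then $e^{(n)}=gf+\Delta$ and $\tfrac12\cos\vartheta\le g\le1$. Since $\dot\nu$ and $\dot\nu^*$ are bounded, $|\dot g|\le C/V$ and $|e^{(k)}|\le C$. Hence $e,\dots,e^{(k)}$ and $f$ are $O(M)$ on $J$. By (2),
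$$z=f-\gamma_1*(u-u^*)=Q_k(D)f+D^n\big(\gamma_k'*(u-u^*)\big).$$
The first expression gives $|z|\le CM$.

If $V=\infty$, the second expression gives $z=D^nb-\Delta$ with $b=Q_k(D)e+\gamma_k'*(u-u^*)$. If $k=2$, insert
$$f=D(e/g)+e\dot g/g^2-\Delta/g$$
in the constant term of $Q_2(D)f$. Its other term is $D\,O(M)$. This proves (9).

If $V=\infty$, $\Delta=0$ and $J$ is unbounded below, then $b$ and its derivatives tend to zero at $-\infty$. In that case
$$|I^nz|\le CM\quad\text{on }J.\tag{10}$$

**Step 2:** We show that the blended input satisfies
$$|\hat u|\le1+C_\eta S^{-k},\qquad \hat w-w^*=D^nO(1)+O(S^{-n}),\tag{11}$$
$$\sigma(\gamma*\hat w)=D^n(Y+b)+O(S^{-n}),\qquad |b|\le C(\eta+1/S).\tag{12}$$
For $k=2$ we will also obtain $b=0$ and $|\hat w-w^*|\le C$, with all constants independent of $\eta$.

Step 1 applies to $u_j$ and $u^*$, with $M=2$, on a half-line containing the support of $\lambda_j$. We use $\sum\lambda_j^{(i)}=0$ for $i\geq1$, and $S\le V$.

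The kernel $H=I^r(\iota-\kappa_{\ell_0})$ is supported in $[0,\ell_0]$ and satisfies $\|D^{r-i}H\|_1\le C\ell_0^i$ for $0\le i\le r$. By (4),
$$I^r\hat u=X-H*R .$$
Since $\sum_j|\lambda_j(t-s)-\lambda_j(t)|\le C|s|/S$, we also have
$$\gamma_i*U=\sum\lambda_j\,(\gamma_i*u_j)+O(1/S).\tag{13}$$

*Case $k=2$.* By (9),
$$R=\sum\dot\lambda_j(w_j-w^*)=D\,O(1/S)+O(1/S^2).$$
Therefore $\hat u=U+O(S^{-2})$ and $\hat w=X+O(1/S)$. Again by (9), $X-w^*$ is $O(1)$ and equals $D\,O(1)+O(1/S)$. This proves (11).

By (2) and (13), $\gamma*\hat w=\sum\lambda_j\nu_j+O(1/S)$. The $\nu_j$ that occur differ by $O(1)$, and $|\sigma''|\le1/V\le1/S$. Hence
$$\sigma(\gamma*\hat w)=\sum\lambda_j\dot y_j+O(1/S)=\dot Y+O(1/S).$$

*Case $k\ge3$.* By (10), $b_j=I^k(u_j-u^*)$ and its first $k$ derivatives are $O(1)$ on the support of $\lambda_j$. The identity
$$\lambda D^kb=\sum_{i=0}^k(-1)^i\tbinom ki D^{k-i}(\lambda^{(i)}b)$$
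gives $R=\sum_{i=1}^kD^{k-i}O(S^{-i})$. The Leibniz rule gives $R=O(1/S)$. Therefore
$$|\hat u-U|\le C\ell_0^{1-k}/S,\qquad |H*R|\le C\ell_0/S,\qquad |D^kH*R|\le C/S .$$
This proves (11). It also shows that $D^iI^k\hat u=\sum\lambda_jD^iI^ku_j+O(\ell_0/S)$ for $i\le k$. By (2) and (13),
$$\gamma*I^k\hat u=P_k(D)I^k\hat u+\gamma_k*\hat u=Y+O(\ell_0/S).$$
Differentiating $n$ times gives (12).

**Step 3:** We show that the rate limiter loses little:
$$|\tilde w-\hat w|\le C_\eta S^{-n}.\tag{14}$$
First we prove, for $s<t$,
$$|\hat w(t)-\hat w(s)|\le t-s+C_\eta S^{-n}.\tag{15}$$
For $t-s\le2S$ this follows from (11). Otherwise take a smooth cutoff $0\le\chi\le1$, supported in $[s,t]$ and equal to one on $[s+S,t-S]$, with $\|\chi^{(i)}\|_1\le CS^{1-i}$ for $1\le i\le k$. By (11) and integration by parts,
$$\int_s^t(\hat u-1)\le\int\chi\,(\hat u-u^*)+C_\eta S^{-n}\le C_\eta S^{-n}.$$
The other sign is symmetric.

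While $\hat w-\tilde w\ge S^{-n}$, equation (5) gives $\tilde u=1$. By (15), $\hat w-\tilde w$ can then grow by at most $C_\eta S^{-n}$. Together with the symmetric argument, this proves (14).

**Step 4:** We prove the upper bounds. For statement 2 put $\mu=m$. For statement 3 put $\mu=\Lambda$ and use the controller for $T=0$. Set
$$\alpha=\mu/V\le1,\qquad \epsilon=\delta+\alpha,\qquad \epsilon_F=\min\{\epsilon,\mu\}/4 .$$
By (6), $\tau\le C\Lambda$ in statement 3. In statement 2, $\tau\le C(\Lambda+\ln(1+T))$, so the hypothesis $T\ge C\Lambda$ ensures $\tau\le T/2$. In all cases $L\le C\mu$, $S^{-n}\le C\mu$ and $\bar\Delta\le\mu$.

If $V<\infty$, let $\vartheta'=(\vartheta+\pi/2)/2$. Temporarily replace $\sigma$ outside $[-\vartheta'V,\vartheta'V]$ by its tangent lines. All slopes then lie in $[g_0,1]$, where $g_0=\cos\vartheta'$. Since $|\gamma*\tilde w-\nu^*|\le C$, this does not affect (12) for $V\geq V_0$. If $V=\infty$, put $g_0=1$.

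The filter, the delay and the factor $1-\alpha$ each change $\gamma*\tilde w$ by $O(\mu)$. Thus
$$\nu=\gamma*\tilde w+\gamma*F*v+O(\mu).\tag{16}$$
By (12) and (14), $e_1=y-Y-b$ satisfies
$$e_1^{(n)}=g(t)\,(\gamma*F*v)+d,\qquad g_0\le g\le1,\qquad |d|\le C_\eta\mu .$$

Let $Z=(e_1,\Theta\dot e_1,\dots,\Theta^{n-1}e_1^{(n-1)})^\top$, and let $(A_0,B_0)$ describe a chain of $n$ integrators. Let $\Pi>0$ solve
$$A_0^\top\Pi+\Pi A_0-\Pi B_0B_0^\top\Pi+\mathrm{Id}=0,$$
and put $K=(K_0,\dots,K_{n-1})=B_0^\top\Pi/g_0$. Then $Z^\top\Pi Z$ is a common strict Lyapunov function for the matrices $A_0-gB_0K$ with $g\in[g_0,1]$.

The kernel $\omega=\gamma*F*\kappa_{\beta_0\Theta}(\cdot-\tau-2)$ is causal, has integral one, and satisfies $\|\omega\|_1\le C$. If $\beta_0\Theta\ge1+\tau$, its first absolute moment is at most $C\beta_0\Theta$. By (8),
$$\Theta\dot Z=(A_0-gB_0K)Z+gB_0(KZ-\omega*KZ)+d_1,\qquad |d_1|\le C(\beta_0)M_0,$$
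where $M_0=\|b\|_\infty+C_\eta\mu\Theta^n$.

Write $\|\cdot\|_t$ for the supremum up to time $t$. Then
$$\Theta\|\dot Z\|_t\le C\|Z\|_t+C(\beta_0)M_0,\qquad \|Z\|_t\le C\beta_0\Theta\|\dot Z\|_t+C(\beta_0)M_0 .$$
Fix $\beta_0$ small. We obtain $|y-Y|\le CM_0$. By (8), $|v|\le CM_0\Theta^{-n}$ and $|\dot v|\le CM_0\Theta^{-k}$.

Now choose
$$\Theta=C_\eta(\mu/\epsilon+\epsilon^{-1/k})+(1+\tau)/\beta_0$$
with $C_\eta$ so large that $|\dot v|\le\epsilon/2$. Then
$$|u|\le(1+\epsilon/4)(1-\alpha+\epsilon/2)\le1+\delta .$$
If $V<\infty$, then $b=0$ and $|v|\le C\mu$. By (16), $|\nu|\le\vartheta V+C(1+\mu)\le\vartheta'V$. So the modification of $\sigma$ is never used.

It remains to bound $M_0$. With $\Phi=\Phi(\mu)=\mu^k/\epsilon^n$ and $\epsilon\le2$, we have
$$\mu\epsilon^{-n/k}=\Phi^{1/k},\qquad \mu\le C\Phi^{1/k},\qquad 1/S\le C\mu^{1/n}.$$
By (6), $(1+\tau)^n\le C(\epsilon^{-n/k}+\mu^{-1/2})$. Hence $M_0$ is at most $C\eta$ plus $C_\eta$ times a sum of powers of $\Phi$ with exponents in $(0,1]$. Young's inequality gives $W\le C\eta+C_\eta\Phi$. Rescaling $\eta$ proves statement 2. The upper bound in statement 3 follows because $\Phi(\Lambda)\ge c$.

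**Step 5:** We prove statement 1. Suppose a controller achieves the widening $W'$. Put $M=2+W'$, so that $|y-y^*|\le M$ for every flyable mission. Let
$$\ell=c_1\min\{m/\delta,V\}$$
with a small constant $c_1$. Since $\Phi(m)\le Cm\ell^n$, it suffices to show $M\ge cm\ell^n$. We may assume $\ell\ge1$.

For an interval $J$ of length $\ell$, let $\langle\cdot\rangle_J$ be the average against a fixed smooth bump rescaled to $J$. If $\Delta$ is constant on $J$, then (9) and $\ell\le V$ give
$$|\langle z+\Delta/g\rangle_J|\le CM\ell^{-n}.\tag{17}$$
If $\Delta=0$ on $J$, they also give $|\langle\dot z\rangle_J|\le CM\ell^{-k}$.

All test inputs below are bounded by one and supported in $J_*=[t_0,t_0+4\ell]$. They satisfy the heading condition if $c_1$ is small. Each becomes admissible after adding a correction on $[0,1]$ that cancels its moments against the unstable modes. This correction is $O(e^{-ct_0})$. Its effects up to time $t_0+4\ell$ tend to zero as $t_0\to\infty$, and we denote them by $o(1)$. We take $\rho=1$.

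*Case $\bar\Delta\ge m/2$.* Let $u^*=1$ on $J_*$, $y_{\rm ref}=y^*$ and $\Delta=0$. By (17), some $t_1\in[t_0+\ell,t_0+2\ell]$ has
$$z(t_1)\le CM\ell^{-n}.\tag{18}$$
Now let the wind be $-\bar\Delta$ from $t_1$ on. The input before $t_1$ is unchanged, and afterwards $\dot z\le\delta$. On $J=[t_1,t_1+\ell]$ we therefore have
$$z+\Delta/g\le CM\ell^{-n}+\delta\ell-\bar\Delta .$$
For $c_1\le1/4$, (17) gives $m/4\le CM\ell^{-n}$.

*Case $\bar\Delta<m/2$.* Put $T_1=1+T$, so that $m\le2T_1^{-n}$. If $\ell<T_1$, then $m\ell^n\le2\le M$. So let $\ell\ge T_1$.

Take $u^*=1-\xi$ on $J_*$ with $\xi=c_*T_1^{-k}$, together with $y_{\rm ref}=y^*$ and $\Delta=0$. Choose $t_1$ as in (18). Let $u^\circ$ be obtained by raising $u^*$ to $1$ on $[t_1-T_1,t_0+4\ell]$. Since $\sigma$ is 1-Lipschitz and $\gamma$ decays exponentially,
$$|y^\circ-y^*|\le C\xi T_1^k+o(1)\le1\qquad\text{up to time }t_1+T+1,$$
provided $c_*$ is small.

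Consider a second reference that equals $y^*$ up to $t_1+T$, equals $y^\circ$ after $t_1+T+1$, and is a convex combination of them in between. It is flown by $u^\circ$. The controller cannot distinguish the two missions before $t_1$. For the second mission, $z^\circ=w-w^\circ$ therefore satisfies, on $[t_1,t_1+\ell]$,
$$z^\circ\le CM\ell^{-n}-\xi T_1+\delta\ell+o(1).$$
Here $\xi T_1\ge c_*m/2$ and $\delta\ell\le c_1m$. For $c_1\le c_*/4$, (17) gives $M\ge cm\ell^n$.

**Step 6:** We prove the lower bound in statement 3. Now let $\ell=c_1\min\{\Lambda/\delta,V\}$, with $c_1\le1/(8p)$ small. We must show $M\ge c\Lambda\ell^n$. This is trivial for bounded $\Lambda$. So let $\Lambda$ be large, which makes $\ell\gg\Lambda$, and assume $M\le\Lambda\ell^n$.

Put $q=1+\delta-u\in[0,4]$ and
$$\zeta(t)=\int_t^\infty e^{-p(s-t)}q(s)\,ds\ge0 .$$
Admissibility forces $\int_{\mathbb R}e^{-ps}u(s)\,ds=0$. Hence $\zeta(t)$ is determined by the input before $t$.

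Take $u^*=1$ on $J_*$, $y_{\rm ref}=y^*$ and $\Delta=0$. On $J_*$ we have $q=\delta-\dot z$. Let $J=[t_0+\ell,t_0+2\ell]$. Applying the bound on $\langle\dot z\rangle$ to the translates $J+s$, $0\le s\le\ell$, gives
$$\langle\zeta\rangle_J\le C(\delta+\Lambda/\ell+e^{-p\ell})\le C\Lambda(\delta+1/V)\le e^{-\Lambda/2}.$$
By this and (17), there is $t_1\in J$ for which $Z_1=e^{\Lambda/2}\zeta(t_1)$ satisfies
$$z(t_1)-4Z_1/p\ge-CM\ell^{-n}-4/p .\tag{19}$$

Put $t_2=t_1+\Lambda/(2p)$. Every admissible continuation after $t_1$ within the input limit satisfies
$$\int_{t_1}^{t_2}q\le1+4Z_1/p .\tag{20}$$
Indeed, the times before $t_2-Z_1/p$ contribute at most $Z_1e^{-Z_1}\le1$, and $q\le4$ on the rest.

Let $u^\circ$ be obtained by changing $u^*$ to $-1$ on $[t_1+T+C_1,t_0+4\ell]$. For a large constant $C_1$, the two outputs differ by at most one up to $t_1+T+1$. Form a second mission as in Step 5. For this mission, (19), (20) and $T\le\Lambda/(4p)$ give
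$$z^\circ(t_2)\ge z(t_1)-\int_{t_1}^{t_2}q+2(t_2-t_1-T-C_1)-o(1)\ge\frac{\Lambda}{2p}-C-CM\ell^{-n}.$$
On $[t_2,t_2+\ell]$ we have $\dot z^\circ\ge-\delta$, and $\delta\ell\le\Lambda/(8p)$. So (17) yields $\Lambda/(4p)\le CM\ell^{-n}$. ∎

We record three consequences, all for still air.

- For $V=\infty$ and fixed $\eta$, the least lead time giving $W\le\eta$ has exact order $\delta^{-1/k}$ as $\delta\to0$, for every airframe in Assumption 1. With $\delta=0$, no finite lead time gives a finite widening, since $W$ is nonincreasing in $\delta$.
- With a stable airframe, the best reactive scheme has $1+W$ of order $(\delta+1/V)^{1-k}$.
- For the nonlinear RV, $\Phi(m)$ has the order of $\min\{m^2/\delta,\ mV\}$. The heading limit acts as a hidden reserve, because a saturated turn cannot last indefinitely. Even for $\delta=0$, a lead time equal to the turning time $V$ bounds $W$ independently of $V$.

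The bounds need not match for an unstable airframe with $T<C\Lambda$, unless statement 3 applies. The theorem also does not determine how fast $W$ decreases once it is small.

### C. The Exact Constant

**Theorem 2.** *Let Assumption 1 hold, with $k=2$, $V=\infty$, $\bar\Delta=0$ and $\delta\in(0,1]$. For every $\eta\in(0,1)$ there is $C_\eta$ such that*
$$\frac{1-\eta}{4\delta T^2}-C_\eta\le W\le\frac{1+\eta}{4\delta T^2}+C_\eta$$
*whenever $T\ge C_\eta\Lambda$. For stable $\Gamma$, the condition $T\ge C_\eta$ suffices.*

*Proof.* It suffices to obtain the factors $1\pm C\eta$ for small $\eta$.

**Step 1:** We prove the lower bound. Use the second case of Step 5 above, with $\xi=(1-\eta)/T^2$, with $T$ in place of $T_1$, and with $\ell$ arbitrarily large. Up to time $t_1+T+1$,
$$y^\circ-y^*=\tfrac12\xi\,(t-t_1+T)_+^2+O(1/T)\in[-\eta,2-\eta].$$
As the first reference take $y^*+1-\eta$, introducing the offset continuously on $[0,1]$. Both outputs lie in its funnel up to $t_1+T+1$, so the second mission can be formed as before.

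For large $\ell$, (18) gives $z(t_1)\le\eta/T$. Hence $z^\circ(t_1)\le-(1-3\eta)/T$. Since $\dot z^\circ\le\delta$ afterwards, $Iz^\circ$ falls by at least $(1-3\eta)^2/(2\delta T^2)$.

By (10) and the Landau–Kolmogorov inequality, $|z^\circ|\le C\sqrt M$. Moreover $y-y^\circ=Iz^\circ+\gamma_1*z^\circ$. Thus
$$2M+C\sqrt M\ge\frac{(1-3\eta)^2}{2\delta T^2},$$
which gives the claim.

**Step 2:** We construct a band of velocities from which either saturated turn can be followed. By (11) and (14), the signal $\tilde w$ of (5) is available with lead time $T/2$ and satisfies
$$|\tilde w-w^*|\le C,\qquad \tilde w-w^*=\dot b_1+O(1/T),\qquad |b_1|\le C .\tag{21}$$
Both $\tilde w(t)-t$ and $w^*(t)-t$ are nonincreasing. Comparing their means over $[t,t+T/2]$ gives
$$w^*(t+\tfrac T2)-\tfrac T2\le\tilde w(t)+\tfrac{C_0}T,\qquad \tilde w(t+\tfrac T2)-\tfrac T2\le w^*(t)+\tfrac{C_0}T .\tag{22}$$

Let $\chi$ be a smooth even probability density on $[-1,1]$, with $\|\dot\chi\|_1\le1+\eta$ and $\chi\ge1/4$ on $[-1/2,1/2]$. Put $\chi_T=\chi(\cdot/T)/T$ and $A=Q_3(D)\dot\chi_T*y_{\rm ref}$. By (2),
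$$A=\chi_T*w^*+\dot b_2,\qquad b_2=Q_3(D)\chi_T*(y_{\rm ref}-y^*)-\dot\chi_T*\gamma_3'*u^* .$$
For $T\ge C_\eta$ we have $|b_2|\le C$, $|\dot b_2|\le m_1:=(1+2\eta)/T$ and $|\ddot b_2|\le C_\eta/T^2$. Define
$$B(t)=\tilde w(t+\tfrac T2)-\tfrac T2+\tfrac{C_0}T,\qquad G=\min\{A+m_1,B\},\qquad G_1(t)=\inf_{s\le t}\{G(s)+t-s\}.$$
Since $\chi$ is even and (22) holds, $G(t)\geq w^*(t+T)-T$. As $w^*$ is 1-Lipschitz, it follows that
$$w^*(t+T)-T\le G_1(t)\le G(t).\tag{23}$$

We check that $\dot G\ge-1$ almost everywhere. Clearly $\dot B\ge-1$. If $\dot A(t)<-1$, then $(\chi_T*(1+u^*))(t)\le C_\eta/T^2$, and so $\int_t^{t+T/2}(1+u^*)\le1$. At such a time $B\le w^*-T+C$, while $A+m_1\ge w^*-7T/8$. Thus $G=B$ nearby. It follows that $G_1$ is 1-Lipschitz.

For a large number $N$, put
$$w^-=\max\{G_1,\ \tilde w-N^2/T\}.$$
Define $w^+$ symmetrically, by reversing all signs. Both functions are 1-Lipschitz, lie within $N^2/T$ of $\tilde w$, and are available with lead time $T$.

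We have $B\le\tilde w+C_0/T$. For large $T$, $B$ also lies below its symmetric counterpart. Hence $w^-\le w^+$.

**Step 3:** We show that, for suitable $N$ and $m_2=(1+3\eta)/T$,
$$\int_J(w^--m_2-w^*)\le C_\eta\qquad\text{for every bounded interval }J.\tag{24}$$
Define
$$s(t)=T\int_t^{t+T/2}(1-\tilde u),\qquad \Sigma(t)=T\int_{t-2T}^{t+2T}(1-\tilde u),\qquad f=T(w^--m_1-w^*-\dot b_1).$$
Since $B=\tilde w+(C_0-s)/T$, (21) gives
$$-CN^2\le f\le C-\min\{s,N^2\}.\tag{25}$$

By (22) and (23), $G_1\ge\tilde w-(\Sigma+C_0)/T$. For large $N$, therefore, $w^-=G_1\le A+m_1$ wherever $\Sigma\le N^2/2$.

The kernel $H_2=I^2(\chi_T-\iota)$ is supported in $[-T,T]$ and takes values in $[0,T]$. We have
$$A-w^*=D\big(b_2-H_2*(1-u^*)\big),\qquad 0\le H_2*(1-u^*)\le\Sigma+C,$$
where the last inequality uses (22). Thus the integral of $A-w^*$ over any interval starting at $t$ is at most $C+\Sigma(t)$.

For the rest of this step, measure time in units of $T$, and put $\mathcal G(J)=\int_J\min\{s,N^2\}$. We claim that
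$$\int_t^{t+N}f\le C+\min\{\Sigma(t),N^2\}+\frac CN\,\mathcal G([t-3,t+N+3]).\tag{26}$$
If $\Sigma\le N^2/2$ throughout $[t,t+N]$, this was just shown. Otherwise $s\ge N^2/32$ on some interval of length $1/4$ inside $[t-3,t+N+3]$. Then $\mathcal G\ge cN^2$ there, and (26) follows from $f\le C$.

The function $\Sigma$ is a sum of eight translates of $s$. Integrating (26) over $t\in J$ and dividing by $N$ therefore gives
$$\int_Jf\le\frac CN\big(|J|+\mathcal G(J)\big)+C(N).$$
If $\int_Jf\ge0$, then (25) gives $\mathcal G(J)\le C|J|$. Hence $\int_Jf\le\eta|J|+C_\eta$ for $N$ large. Since $b_1$ is bounded, this proves (24).

**Step 4:** We construct a relay law for stable $\Gamma$. Put
$$E=\frac{m_2^2}{4\delta},\qquad h=I(w-w^*),\qquad \hat h=Iw-\sum\lambda_jI^2u_j .$$
The controller knows $\hat h$, and $|\hat h-h|\le C$ by (10). On $[j,j+1)$, for integer $j$, use the target
$$\begin{cases}w^--m_2,&\hat h(j)>E,\\ w^++m_2,&\hat h(j)<-E,\\ (w^-+w^+)/2,&\text{otherwise.}\end{cases}$$
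Let $w$ move towards the target at the rate $1+\delta$, and follow it once it is reached.

All targets are 1-Lipschitz. Thus $w^--m_2\le w\le w^++m_2$ at all times. Also, the inequality $w\le w^+$ persists as long as the target is at most $w^+$. By (21), $|w-w^*|\le C_\eta$, and $h$ changes by at most $C_\eta$ on any interval of length at most $T$.

Consider an arc with $\dot w=-(1+\delta)$ that starts at $t'$ with $w(t')\le w^+(t')+\theta$, where $\theta\ge0$. The counterpart of (23) gives $w^+(t')\le w^*(t'+T)+T$. Hence
$$w(t)-w^*(t)\le\theta-\delta(t-t')\qquad\text{for }t\ge t'+T\text{ on the arc}.$$
So $h$ rises by at most $\theta^2/(2\delta)+C_\eta$ along the arc.

Fix $t$, and let $j\le t$ be the last integer with $\hat h(j)\le E$. If $t\le j+1$, then $h(t)\le E+C_\eta$. Otherwise the target on $[j+1,t]$ is $w^--m_2$. On this interval $w$ first brakes and then possibly follows the target. By (24), the second part adds at most $C_\eta$ to $h$. For the braking part there are two cases.

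- If $w(j+1)\le w^+(j+1)$, apply the arc estimate with $\theta=0$ and $h(j+1)\le E+C_\eta$.
- Otherwise let $i\le j$ be the last integer with $\hat h(i)<-E$. Then $w>w^+$ throughout $[i+1,j+1]$, so braking has been uninterrupted since $i+1$. Apply the arc estimate with $\theta=m_2$ and $h(i+1)\le-E+C_\eta$. Note that $m_2^2/(2\delta)=2E$.

In both cases $h(t)\le E+C_\eta$. By symmetry, $|h|\le E+C_\eta$. Finally, $y-y^*=h+\gamma_1*(w-w^*)$, so $W\le E+C_\eta$.

**Step 5:** For unstable $\Gamma$, construct $w$ as above with reserve $(1-\eta)\delta$ and lead time $(1-\eta)T$. Apply the input $u=F*\dot w$ with $\epsilon_F=\eta\delta/2$.

Then $u$ is admissible and $|u|\le1+\delta$. By (6), the additional lead time satisfies $\tau\le\eta T$ for $T\ge C_\eta\Lambda$. Since $I^2u-Iw=-\phi*\dot w$ is bounded, the output estimate changes only by a constant. ∎

## IV. EXAMPLE

In physical units, Theorem 2 states
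$$W\sim\frac{\bar\rho^2}{4a\delta T^2}\qquad\text{when}\quad aT^2/\bar\rho\to\infty\ \text{ and }\ a\delta T^2/\bar\rho\to0 .$$
For unstable airframes it also requires $T/\Lambda\to\infty$ in normalized units. In this regime, doubling the lead time is worth as much as quadrupling the reserve.

For $\Gamma=1$ and $V=\infty$ the lower bound has an explicit form. Suppose $\bar\rho/(2a)\le T^2<\bar\rho/(a\delta)$. In Step 1 of the proof of Theorem 2, take $\xi=\bar\rho/T^2$ and the offset $\bar\rho$. After $t_1+T$, move the second reference quickly to $y^\circ+\bar\rho$.

At time $t_1$ we then have $y-y^\circ\le W'+3\bar\rho/2$, and the velocity deficit is at least $\bar\rho/T-o(1)$ as $\ell\to\infty$. The difference $y-y^\circ$ subsequently falls by at least $\bar\rho^2/(2a\delta T^2)-o(1)$, and must end above $-W'$. Hence
$$W\ge\frac{\bar\rho^2}{4a\delta T^2}-\frac34\bar\rho .$$
For $\bar\rho=50$ m, $a=30$ m/s² and a reserve of 5 %, no controller for this linear model can guarantee less than the following widening.

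| Lead time $T$ | 1 s | 2 s | 3 s |
|---|---|---|---|
| Lower bound on $W$ | 379 m | 66 m | 8 m |

## V. CONCLUSION

We determined the order of the least funnel widening in terms of lead time, input reserve, wind and speed. The result holds for known plants satisfying Assumptions 1 and 2, with a stable airframe or a lead time above a logarithmic threshold. For the small-angle RV in still air we also found the exact asymptotic constant. The lower bounds apply to all deterministic controllers, so they quantify the advantage of time-triggered funnels over every reactive scheme.

The controllers use the model, and an implementation on an unstable airframe needs an inner stabilizing loop. It remains open whether a model-free law attains the same orders, and whether a lead time of order $\delta^{-1/k}$ suffices for an integrator chain with no widening at all.
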